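# Summable Ergodic Errors of the Balanced Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Yuan proved that their balanced augmented Lagrangian method (ALM) converges at the ergodic rate $O(1/t)$. We keep their iteration and their assumptions, and change only the averaging weights. We prove that the ergodic errors are then bounded by a nonincreasing *summable* sequence, and that the averaged iterates form a path of finite length. The error is thus $o(1/t)$ for all $t$, and smaller than any fixed positive multiple of $1/(t\ln t)$ outside a set of logarithmic density zero. No smoothness, strong convexity or error bound is assumed. The result is optimal: every nonincreasing summable sequence is a lower bound for the error on some problem with one variable and one constraint. The analysis also covers the splitting and relaxed versions of the method.

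## 1 Introduction

The augmented Lagrangian method (ALM) of Hestenes [13] and Powell [18] is a basic tool for the convex model
$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\}.$$
Its primal subproblem couples $\theta$ with $A$. To remove this coupling, He and Yuan [12] introduced the balanced ALM
$$
\begin{cases}
x^{k+1}=\arg\min\bigl\{\theta(x)+\frac r2\|x-x^k-\frac1rA^T\lambda^k\|^2\ \big|\ x\in\mathcal X\bigr\},\\[2pt]
\lambda^{k+1}=\lambda^k-\bigl(\frac1rAA^T+\delta I_m\bigr)^{-1}\bigl(A(2x^{k+1}-x^k)-b\bigr),
\end{cases}
$$
with $r,\delta>0$, together with its extension to inequality constraints. Their main results [12, Theorems 3.4 and 3.5] are that $w^k=(x^k,\lambda^k)$ converges to a saddle point, and that the uniform average of $t$ iterates solves the associated variational inequality (VI) with error $O(1/t)$.

Later work reversed the order of the updates [19] and enlarged the admissible dual step [15]. The known rates for general convex problems are as follows.

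- For splitting methods of this type, the constraint violation is $O(1/t)$ at the uniform average and $o(1/\sqrt t)$ at the last iterate [9].
- The inertial balanced ALM of [14] also has constraint violation $o(1/\sqrt t)$.
- The acceleration of Boţ and Nguyen [3] applies to the balanced ALM map and gives a residual $o(1/t)$. To our knowledge, this is the best known rate for variants of the method without further assumptions.
- The Lagrangian gap against one fixed saddle point is summable, see, e.g., [2]. That gap does not control the constraint violation.

Lower bounds of order $1/t$ for first-order methods, such as [17], use a different problem for each $t$, with dimension growing with $t$. They do not determine how slowly a method can converge on a given problem.

Our purpose is to settle this question for the ergodic error of the unmodified balanced ALM. We average $w^1,\dots,w^t$ with weights proportional to $k(t+1-k)$. For this average $\bar w_t$ and the error measure $\mathcal E$ of [12], we prove
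$$
\sum_{t\ge1}\ \sup_{s\ge t}\mathcal E(\bar w_s)<\infty
\qquad\text{and}\qquad
\sum_{t\ge1}\|\bar w_{t+1}-\bar w_t\|<\infty. \tag{1.1}
$$
The objective error and the constraint violation are summable in the same sense. Property (1.1) is strictly stronger than $o(1/t)$. For instance, it rules out errors of order $1/(t\ln t\,\ln\ln t)$. We also show that no choice of weights guarantees more. A dimension-free $O(1/t)$ bound is retained, whereas the bounds on the sums in (1.1) involve a constant that necessarily grows with the dimension.

The closest earlier results concern minimization rather than saddle points. In finite dimension, convex gradient curves and proximal sequences have finite length when a minimizer exists, because they are *self-contracted*: they approach each of their later points monotonically [16, 6]. The balanced ALM lacks this property, since its iterates can spiral. We shall extract from them subsequences that are almost self-contracted. Convergence of averages of nonexpansive iterations goes back to Baillon [1], and weights vanishing at both ends are known to accelerate quasiperiodic averages [8].

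Section 2 states the model and the algorithm. Section 3 proves the main result, and Section 4 proves its optimality. Section 5 treats the splitting and relaxed versions, and Section 6 concludes.

## 2 Model and algorithm

### 2.1 Model

As in [12], we consider
$$\min\{\theta(x)\mid Ax=b\ (\text{or}\ \ge b),\ x\in\mathcal X\},\tag{2.1}$$
where $\theta:\mathbb R^n\to\mathbb R$ is convex, $\mathcal X\subseteq\mathbb R^n$ is closed and convex, $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Let $\Lambda=\mathbb R^m$ for equality constraints and $\Lambda=\mathbb R^m_+$ for inequality constraints, and put $\Omega=\mathcal X\times\Lambda$. As in the analysis of [12], the set $\Omega^*$ of saddle points of
$$L(x,\lambda)=\theta(x)-\lambda^T(Ax-b)$$
on $\Omega$ is assumed to be nonempty.

### 2.2 Algorithm

> **Algorithm: the balanced ALM with parabolic averaging**
>
> Choose $r>0$, $\delta>0$ and $w^0=(x^0,\lambda^0)$. Let $H_0=\frac1rAA^T+\delta I_m$. For $k\ge0$, compute
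> $$
> \begin{aligned}
> x^{k+1}&=\arg\min_{x\in\mathcal X}\ \theta(x)+\tfrac r2\|x-x^k-\tfrac1rA^T\lambda^k\|^2,\\
> \lambda^{k+1}&=\arg\min_{\lambda\in\Lambda}\ \tfrac12\|\lambda-\lambda^k\|_{H_0}^2+\lambda^T\bigl(A(2x^{k+1}-x^k)-b\bigr).
> \end{aligned}\tag{2.2}
> $$
> After $t\ge1$ iterations, report
> $$\bar w_t=(\bar x_t,\bar\lambda_t)=\sum_{k=1}^t\pi_{t,k}w^k,\qquad \pi_{t,k}=\frac{6k(t+1-k)}{t(t+1)(t+2)}.\tag{2.3}$$

**Remark 2.1.** The iteration (2.2) is exactly that of [12]. The weights in (2.3) are positive and sum to one, so $\bar w_t\in\Omega$. The average is obtained from the two running sums $\sum kw^k$ and $\sum k^2w^k$, so $t$ need not be fixed in advance.

## 3 Convergence analysis

### 3.1 Variational inequality characterization

For $w=(x,\lambda)$, let $F(w)=(-A^T\lambda,\ Ax-b)$ and define
$$G(\hat w,w):=\theta(\hat x)-\theta(x)+(\hat w-w)^TF(w)=L(\hat x,\lambda)-L(x,\hat\lambda).$$
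The function $G$ is convex in $\hat w$ and satisfies $G(\hat w,w)=-G(w,\hat w)$. A point $w^*\in\Omega$ belongs to $\Omega^*$ if and only if it solves the VI
$$G(w,w^*)\ge0\qquad\forall w\in\Omega.\tag{3.1}$$
The error of $\hat w\in\Omega$ is measured in [12] by
$$\mathcal E(\hat w):=\sup\{G(\hat w,w)\mid w\in\Omega,\ \|w-\hat w\|\le1\}\ \ge 0.$$

### 3.2 Contraction

The matrix
$$H=\begin{pmatrix}rI_n&A^T\\A&H_0\end{pmatrix}$$
is positive definite, since $w^THw=r\|x+\frac1rA^T\lambda\|^2+\delta\|\lambda\|^2$. From now on we write
$$\langle u,v\rangle=u^THv,\qquad |u|=\|u\|_H,\qquad d=n+m.$$
We fix $w^*\in\Omega^*$ and put $R=|w^0-w^*|$. The next lemma records the proximal point structure found in [12, Section 3.2].

**Lemma 3.1.** *The sequence generated by (2.2) satisfies, for all $k,l\ge0$,*
$$G(w^{k+1},w)\le\tfrac12\bigl(|w-w^k|^2-|w-w^{k+1}|^2\bigr)\qquad\forall w\in\Omega,\tag{3.2}$$
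$$|w^{k+1}-w^*|\le|w^k-w^*|\le R,\qquad |w^{k+1}-w^{l+1}|\le|w^k-w^l|.\tag{3.3}$$

**Proof.** The optimality conditions of the two subproblems add up to
$$\theta(x)-\theta(x^{k+1})+(w-w^{k+1})^T\bigl\{F(w^{k+1})+H(w^{k+1}-w^k)\bigr\}\ge0\qquad\forall w\in\Omega.$$
Since the linear part of $F$ is skew-symmetric, this reads
$$G(w^{k+1},w)\le\langle w-w^{k+1},\,w^{k+1}-w^k\rangle\qquad\forall w\in\Omega.\tag{3.4}$$
Expanding the squares gives (3.2). Taking $w=w^*$ and using (3.1) gives the first part of (3.3). Finally, add (3.4) at step $k$ with $w=w^{l+1}$ to (3.4) at step $l$ with $w=w^{k+1}$. This yields
$$|w^{k+1}-w^{l+1}|^2\le\langle w^{k+1}-w^{l+1},w^k-w^l\rangle,$$
and the second part of (3.3) follows. $\square$

### 3.3 Return distances

This subsection uses only (3.3), and we may assume $R>0$. For integers $s,t\ge0$, let
$$p(s,t)=|w^{t+s}-w^t|.$$
We shall repeatedly use two consequences of (3.3):
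$$p(s,t)\ \text{is nonincreasing in }t,\qquad p(s+s',t)\le p(s,t)+p(s',t).\tag{3.5}$$
For $j\ge0$, define
$$t_j=8^j,\qquad \rho_j=\min\{p(s,t_j)\mid t_j\le s\le3t_j\},$$
and let $s_j$ attain the minimum. Thus $\rho_j$ measures how closely the sequence returns to $w^{t_j}$ after a time comparable to $t_j$. Our goal is to prove that $\sum_j\rho_j$ is finite.

We fix some constants that depend only on $d$. Let
$$\eta=(2d+2)^{-1/2},\qquad C_0=\frac{16}{\eta}\Bigl(1+\frac4\eta\Bigr)^d,\qquad \mu=\frac{\eta^2}{C_0}<\frac12.$$
Let $M$ be the least positive integer with $2^M>(1+256M/\mu)^d$, and put
$$K=32M,\qquad B=8K/\mu.$$
Then $2^M>(1+B)^d$.

We begin with a length bound for almost self-contracted polygons. The cone and net argument comes from the theory of self-contracted curves and their relaxations [16, 6, 7]. An induction adapts it to errors proportional to the length.

**Lemma 3.2.** *Let $y_0,\dots,y_N\in\mathbb R^d$ and $\ell_g=|y_g-y_{g-1}|>0$. Suppose that*
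$$|y_g-y_h|\le|y_{g-1}-y_h|+\mu\ell_g\qquad(1\le g\le h\le N).\tag{3.6}$$
*Then $S:=\sum_{g=1}^N\ell_g\le C_0|y_N-y_0|$.*

**Proof.** We use induction on $N$. The case $N=1$ is clear.

Fix $i<N$. For $k>i$, the triangle inequality and (3.6) give $\ell_{i+1}\le2|y_k-y_i|+\mu\ell_{i+1}$, so
$$|y_k-y_i|\ge\ell_{i+1}/4.$$
Let $e_k=(y_k-y_i)/|y_k-y_i|$. For $i<j<k$, summing (3.6) and applying the induction hypothesis to $y_i,\dots,y_j$ gives
$$|y_j-y_k|\le|y_i-y_k|+\eta^2|y_i-y_j|.$$
Squaring this inequality shows that $\langle e_j,e_k\rangle\ge-\eta^2$.

By Carathéodory's theorem, every point in the convex hull of the $e_k$ is a convex combination of at most $d+1$ of them. Its squared norm is therefore at least $\frac1{d+1}-\eta^2=\eta^2$. Normalizing the point of least norm in this hull, we obtain a unit vector $v$ with $\langle v,e_k\rangle\ge\eta$ for all $k>i$.

Take an $\eta/2$-net of the unit sphere with at most $(1+4/\eta)^d$ points, the same for all $i$. Let $v_i$ be a point of the net nearest to $v$. Then
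$$\langle v_i,y_k-y_i\rangle\ge\frac\eta8\,\ell_{i+1}\qquad\forall k>i.\tag{3.7}$$
Let $i_1<\dots<i_q$ be the indices assigned to one point of the net. Apply (3.7) to each of them, taking $k$ to be the next index in this list, and $k=N$ for the last. The left-hand sides telescope, so
$$\frac\eta8\sum_{l=1}^q\ell_{i_l+1}\le|y_N-y_{i_1}|\le|y_N-y_0|+\mu S.$$
Summing over the net gives $S\le\frac{C_0}2(|y_N-y_0|+\mu S)$. Since $C_0\mu\le1$, the assertion follows. $\square$

We shall build such polygons from time shifts that move early iterates considerably but late iterates very little. A *transient of size $a>0$* consists of integers $\sigma$ and $1\le\alpha\le\beta\le\gamma$ such that

- **(T1)** $t_\alpha\le\sigma\le3t_\alpha$ and $a<p(\sigma,t_\alpha)\le Ka$;
- **(T2)** $p(\sigma,t_\beta)>\mu a\ge p(\sigma,t_{\beta+1})$;
- **(T3)** $p(\sigma,4t_\gamma)\le\mu a/4$.

We call the integer interval $[\alpha,\beta]$ its *core* and $[\alpha,\gamma]$ its *span*. The pigeonhole principle produces transients from return distances.

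**Lemma 3.3.** *Let $a>0$, and let $J$ be a set of $M$ indices $j\ge1$, each satisfying $\rho_j>a$ and $\rho_{j-1}\le2a$. Then there is a transient of size $a$ whose span lies in $[\min J,\max J]$.*

**Proof.** For $j\in J$, let $u_j$ be the largest multiple of $s_{j-1}$ not exceeding $2t_j$. Then $u_j\le16s_{j-1}$, and hence
$$\tfrac{13}8t_j<u_j\le2t_j,\qquad p(u_j,t)\le16\rho_{j-1}\le32a\quad\forall t\ge t_j.\tag{3.8}$$
Put $\gamma=\max J$. For $I\subseteq J$, let $u_I=\sum_{j\in I}u_j$, so that $u_I<3t_\gamma$.

The $2^M$ points $w^{t_\gamma+u_I}$ lie within distance $Ka$ of $w^{t_\gamma}$. By comparing volumes, such a ball contains at most $(1+B)^d<2^M$ points whose mutual distances exceed $\mu a/4$. Thus there are $I\ne I'$ with
$$|w^{t_\gamma+u_I}-w^{t_\gamma+u_{I'}}|\le\mu a/4.\tag{3.9}$$
Let $\alpha$ be the largest element of their symmetric difference, say $\alpha\in I$, and put $\sigma=u_I-u_{I'}$.

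We have $|\sigma-u_\alpha|\le\sum_{j<\alpha}2t_j<\frac27t_\alpha$. Therefore $t_\alpha\le\sigma\le3t_\alpha$, and so $p(\sigma,t_\alpha)\ge\rho_\alpha>a$. By (3.8),
$$p(\sigma,t_\alpha)\le p(u_{I\setminus I'},t_\alpha)+p(u_{I'\setminus I},t_\alpha+\sigma)\le32Ma.$$
This proves (T1). Inequality (3.9) says that $p(\sigma,t_\gamma+u_{I'})\le\mu a/4$, which implies (T3). Finally, let $\beta$ be the largest $j$ with $p(\sigma,t_j)>\mu a$. By (T1) and (T3), it exists and lies in $[\alpha,\gamma]$. This gives (T2). $\square$

Transients with disjoint cores can be chained into a polygon to which Lemma 3.2 applies.

**Lemma 3.4.** *A finite family of transients with pairwise disjoint cores has total size at most $2C_0R$.*

**Proof.** Number the transients so that $\beta_g<\alpha_{g+1}$. Put $k_0=0$, $k_g=\sigma_1+\dots+\sigma_g$ and $y_g=w^{k_g}$. Since $k_{g-1}<\frac37t_{\alpha_g}$, (T1) gives
$$\ell_g=|y_g-y_{g-1}|=p(\sigma_g,k_{g-1})>a_g.$$
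For $h>g$, we have $k_h\ge t_{\alpha_h}\ge t_{\beta_g+1}$. By (3.3) and (T2),
$$|y_g-y_h|\le|w^{k_{g-1}+\sigma_g}-w^{k_h+\sigma_g}|+p(\sigma_g,k_h)\le|y_{g-1}-y_h|+\mu a_g.$$
Hence (3.6) holds, the case $h=g$ being trivial. Lemma 3.2 and $|y_N-y_0|\le2R$ complete the proof. $\square$

It remains to control overlapping transients of different sizes. We call a finite family of transients *separated* if any two different sizes differ by a factor of at least $B$, and members of equal size have disjoint spans. In such a family, members whose spans share an index have pairwise different sizes.

The *direction* of a transient at an index $j$ in its core is the unit vector along $w^{t_j+\sigma}-w^{t_j}$. We say that $T'$ is *aligned with* $T$ if $T'$ has smaller size and, at some index common to their cores, their directions are within distance $1/2$. The next proof rests on the fact that subtracting a short vector from a long, nearly parallel one shortens the latter. The same observation underlies Gromov's short basis argument [10].

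**Lemma 3.5.** *Let $T$ be a member of size $a$ of a separated family. The members aligned with $T$ have total size at most $Ba$.*

**Proof.** Assign to each member aligned with $T$ one index at which the alignment occurs. Among the members assigned to the same index, keep only the largest. Their sizes decrease geometrically, so at least half of the total size is kept.

Let the kept members have sizes $a_i$, shifts $\sigma_i$, spans $[\alpha_i,\gamma_i]$ and assigned indices $j_1<\dots<j_N$. Let $\sigma$ be the shift of $T$, and write $\tau_i=t_{j_i}$. By (T1),
$$\sigma_i\le3\tau_i,\qquad\sum_{l<i}\sigma_l<\tau_i/2.\tag{3.10}$$
Define
$$P_i=\{l<i\mid\gamma_l\ge j_i\},\qquad k_i=\tau_i+\sigma-\sum_{l\in P_i}\sigma_l\ \ge\ \tau_i/2,$$
$$U_i=w^{\tau_i+\sigma_i}-w^{\tau_i},\qquad V_i=w^{k_i}-w^{\tau_i},\qquad W_i=w^{\tau_i+\sigma}-w^{\tau_i}.$$
By (T1) and (T2), $\mu a_i<|U_i|\le Ka_i$ and $\mu a<|W_i|\le Ka$.

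We first show that
$$|V_i-U_i|\le|V_i|-\mu a_i/2.\tag{3.11}$$
For $l\in P_i$, we have $k_i\ge\tau_i/2\ge t_{\alpha_l}$. Hence (3.5) and (T1) give $|V_i-W_i|\le K\sum_{l\in P_i}a_l$. The members indexed by $P_i\cup\{i\}$ all have $j_i$ in their spans. Their sizes are thus distinct and at most $a/B$, and so they sum to at most $2a/B$. It follows that
$$|(V_i-U_i)-W_i|\le 2Ka/B=\mu a/4<|W_i|/4.$$
Consequently, the unit vector $e$ along $V_i-U_i$ is within $1/2$ of $W_i/|W_i|$. By alignment, it is within $1$ of $U_i/|U_i|$, so $\langle e,U_i\rangle\ge|U_i|/2$. Now
$$|V_i|\ge\langle e,V_i\rangle=|V_i-U_i|+\langle e,U_i\rangle,$$
which proves (3.11).

Next, let $i<N$. We have $V_i-U_i=w^{k_i}-w^{\tau_i+\sigma_i}$. Advance both indices by $\tau_{i+1}-\tau_i-\sigma_i\ge0$. By (3.3) and (3.10),
$$|w^{k'}-w^{\tau_{i+1}}|\le|V_i-U_i|,\qquad\text{where}\quad k'=\tau_{i+1}+\sigma-\sum_{l\in P_i\cup\{i\}}\sigma_l\ \ge\ \tau_{i+1}/2.$$
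Note that $P_{i+1}\subseteq P_i\cup\{i\}$. With $Z_i=(P_i\cup\{i\})\setminus P_{i+1}$, we thus have $k_{i+1}=k'+\sum_{l\in Z_i}\sigma_l$. Each $l\in Z_i$ satisfies $\gamma_l<j_{i+1}$, and hence $4t_{\gamma_l}\le\tau_{i+1}/2\le k'$. Therefore (T3), (3.5) and (3.11) yield
$$|V_{i+1}|\le|V_i|-\frac\mu2a_i+\frac\mu4\sum_{l\in Z_i}a_l.$$
The sets $Z_i$ are pairwise disjoint, and $|V_N|\ge\mu a_N/2$ by (3.11). Summing over $i$, we obtain
$$\frac\mu4\sum_{i=1}^Na_i\le|V_1|=|W_1|\le Ka.$$
The total size before discarding is thus at most $8Ka/\mu=Ba$. $\square$

We can now bound the return distances.

**Theorem 3.1.** *There is a constant $C_1$ depending only on $d$ such that $\sum_{j\ge0}\rho_j\le C_1R$.*

**Proof.** We first bound the total size $S$ of a separated family, using the probabilistic deletion method. Mark each member independently with probability $1/(2B)$. Then keep a marked member only if it is aligned with no marked member. By Lemma 3.5, the expected size kept is at least
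$$\frac S{2B}-\frac{BS}{(2B)^2}=\frac S{4B}.$$
Hence some subfamily without aligned pairs has total size at least $S/(4B)$.

In this subfamily, the members whose cores contain a given index $j$ have directions at $j$ that are more than $1/2$ apart. By comparing volumes, there are at most $5^d$ of them. Greedy coloring in the order of left endpoints therefore splits the subfamily into $5^d$ classes, each with pairwise disjoint cores. Lemma 3.4 gives
$$S\le8\cdot5^dBC_0R.\tag{3.12}$$

Now fix $j_{\max}$ and consider only indices $j\le j_{\max}$. For $a>0$, let
$$N(a)=\#\{j\ge0\mid\rho_j>a\},\qquad J(a)=\{j\ge1\mid\rho_j>a,\ \rho_{j-1}\le2a\}.$$
An index counted by $N(a)$ is zero, lies in $J(a)$, or follows an index counted by $N(2a)$. Thus
$$N(a)-N(2a)\le1+\#J(a).$$
For $q\ge0$, put $a_q=2^{-q}R$ and $n_q=\lfloor\#J(a_q)/M\rfloor$. Apply Lemma 3.3 to successive groups of $M$ elements of $J(a_q)$. This gives $n_q$ transients of size $a_q$ with disjoint spans.

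Let $Q=\lceil\log_2B\rceil$. Any finite collection of these transients with $q$ in one residue class modulo $Q$ is separated. By (3.12),
$$\sum_qn_qa_q\le8\cdot5^dQBC_0R.$$
Since $\rho_j\le2R=2a_0$, we conclude that
$$\sum_{j\le j_{\max}}\rho_j\le\sum_{q\ge0}2a_q\bigl(N(a_q)-N(2a_q)\bigr)\le2M\sum_{q\ge0}(n_q+1)a_q\le2M\bigl(8\cdot5^dQBC_0+2\bigr)R.$$
This bound does not depend on $j_{\max}$, and the theorem follows. $\square$

### 3.4 Convergence rate

A small return distance makes the sequence almost periodic, so its partial sums grow almost linearly. To quantify this, define
$$D_j=\min_{c\in\mathbb R^d}\ \max_{I}\ \Bigl|\sum_{k\in I}(w^k-c)\Bigr|,$$
where $I$ ranges over the integer intervals contained in $[0,4t_j)$.

**Lemma 3.6.** *We have $\sum_{j\ge0}D_j/t_j\le(8+256C_1)R$.*

**Proof.** Let $c$ attain $D_j$. Let $c'$ be the mean of $w^k$ over the block $P=[t_j,t_j+s_j)\subseteq[0,4t_j)$. Then $|c'-c|\le D_j/s_j$. Hence
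$$\Bigl|\sum_{k\in I}(w^k-c')\Bigr|\le2D_j\tag{3.13}$$
for every interval $I$ contained in $[0,t_j)$ or in $P$.

Let $\{\hat w^k\}_{k\ge t_j}$ be the $s_j$-periodic sequence that agrees with $w^k$ on $P$. By (3.5),
$$|w^k-\hat w^k|\le32\rho_j\qquad(t_j\le k<32t_j).$$
The sum of $\hat w^k-c'$ over a full period vanishes. Its sum over any interval therefore equals, up to sign, its sum over a subinterval of $P$, and is bounded by (3.13).

Splitting an arbitrary subinterval of $[0,4t_{j+1})=[0,32t_j)$ at $t_j$, we obtain $D_{j+1}\le4D_j+1024\,t_j\rho_j$. Equivalently,
$$\frac{D_{j+1}}{t_{j+1}}\le\frac12\cdot\frac{D_j}{t_j}+128\rho_j.$$
Since $D_0\le4R$, summation and Theorem 3.1 prove the lemma. $\square$

We are ready to prove the main result.

**Theorem 3.2.** *There is a constant $C_d$, depending only on $d=n+m$, with the following property. Let $\{\bar w_t\}$ be generated by (2.2)–(2.3), let $w^*\in\Omega^*$, and let $R=\|w^0-w^*\|_H$. Then there are nonincreasing sequences $0\le\xi_t\le3R/t$ and $0\le\zeta_t\le R^2/t$ such that*
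$$\theta(\bar x_t)-\theta(x)+(\bar w_t-w)^TF(w)\le\xi_t\|w-w^*\|_H+\zeta_t\qquad\forall w\in\Omega,\ t\ge1,\tag{3.14}$$
*and*
$$\sum_{t\ge1}\xi_t\le C_dR,\qquad\sum_{t\ge1}\zeta_t\le6R^2,\qquad\sum_{t\ge2}\|\bar w_t-\bar w_{t-1}\|_H\le C_dR.\tag{3.15}$$

**Proof.** Put $h_k=|w^{k-1}-w^*|^2-|w^k-w^*|^2$. Then $h_k\ge0$ and $\sum_kh_k\le R^2$. By (3.2) and the convexity of $G(\cdot,w)$,
$$G(\bar w_t,w)\le\langle w^*-w,g_t\rangle+\frac12\sum_{k=1}^t\pi_{t,k}h_k,\tag{3.16}$$
where
$$g_t=\sum_{k=1}^t\pi_{t,k}(w^{k-1}-w^k)=\frac6{t(t+1)(t+2)}\sum_{k=0}^t(t-2k)\,w^k.$$

We first treat the last term of (3.16). Since $\pi_{t,k}\le\min\{3/(2t),\,6k/t^2\}$, it is at most
$$\zeta_t:=\min\Bigl\{\frac{R^2}t,\ \sum_{k\ge1}\frac{3k\,h_k}{\max\{t,k\}^2}\Bigr\}.$$
This sequence is nonincreasing. Because $\sum_{t\ge1}k/\max\{t,k\}^2\le2$, its sum is at most $6R^2$.

Next we bound $g_t$. The coefficients $t-2k$ sum to zero, so $w^k$ may be replaced by $y_k=w^k-c$ for any $c$. Taking $c=w^*$ and using $\sum_k|t-2k|\le(t+1)^2/2$ gives $|g_t|\le3R/t$. Now let $j$ satisfy $t_j/2\le t<4t_j$, and let $c$ attain $D_j$. The identity
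$$\sum_{k=0}^t(t-2k)y_k=\sum_{u=1}^t\Bigl(\sum_{k=0}^{u-1}y_k-\sum_{k=u}^ty_k\Bigr)$$
gives
$$|g_t|\le\frac{12D_j}{(t+1)(t+2)}\le\frac{48D_j}{t_j^2}.$$
Therefore (3.14) holds with the nonincreasing sequence
$$\xi_t:=\min\Bigl\{\frac{3R}t,\ \sum_{j:\ t<4t_j}\frac{48D_j}{t_j^2}\Bigr\},$$
and $\sum_t\xi_t\le192\sum_jD_j/t_j$.

Finally, for $t\ge2$ and the same $j$ and $c$, a direct computation gives
$$\bar w_t-\bar w_{t-1}=\sum_{k=0}^t\kappa_ky_k,\qquad\kappa_k=\frac{6k(3k-2t-1)}{(t-1)t(t+1)(t+2)}.$$
Here $\kappa_0=0$ and $|\kappa_u-\kappa_{u-1}|\le24/\bigl(t(t+1)(t+2)\bigr)$ for $1\le u\le t$. Thus
$$|\bar w_t-\bar w_{t-1}|=\Bigl|\sum_{u=1}^t(\kappa_u-\kappa_{u-1})\sum_{k=u}^ty_k\Bigr|\le\frac{96D_j}{t_j^2}.$$
The total length is therefore at most $384\sum_jD_j/t_j$. By Lemma 3.6, (3.15) holds with $C_d=384(8+256C_1)$. $\square$

The theorem controls the usual error measures. Let $v_t=b-A\bar x_t$ for equality constraints and $v_t=(b-A\bar x_t)_+$ for inequality constraints.

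**Corollary 3.1.** *The error*
$$\varepsilon_t:=\mathcal E(\bar w_t)+\|v_t\|+|\theta(\bar x_t)-\theta(x^*)|$$
*is bounded by a nonincreasing summable sequence. In particular, $\varepsilon_t=o(1/t)$. Moreover, for every $c>0$, the set $\mathcal T=\{t\ge2\mid\varepsilon_t>c/(t\ln t)\}$ has logarithmic density zero:*
$$\lim_{N\to\infty}\frac1{\ln N}\sum_{t\in\mathcal T,\ t\le N}\frac1t=0.$$

**Proof.** Since $|\bar w_t-w^*|\le R$, (3.14) gives
$$\mathcal E(\bar w_t)\le(R+\|H\|^{1/2})\xi_t+\zeta_t.$$
Take $w=(x^*,\lambda^*+sv_t)\in\Omega$ in (3.14), divide by $s$, and let $s\to\infty$. This yields
$$\|v_t\|\le\|H_0\|^{1/2}\xi_t.\tag{3.17}$$
The saddle point property and (3.14) with $w=(x^*,0)$ give, respectively,
$$-\|\lambda^*\|\,\|v_t\|\le\theta(\bar x_t)-\theta(x^*)\le\|\lambda^*\|_{H_0}\xi_t+\zeta_t.$$
This proves the first assertion. A nonincreasing summable sequence is $o(1/t)$. Lastly,
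$$\sum_{t\in\mathcal T}\frac1{t\ln t}\le\frac1c\sum_t\varepsilon_t<\infty,$$
and Kronecker's lemma gives the density statement. $\square$

## 4 Optimality of the rate

The following converse shows that Corollary 3.1 cannot be improved, whatever averaging weights are used.

**Theorem 4.1.** *Let $r,\delta>0$, and let $\{\varphi_t\}_{t\ge1}$ be a nonzero, nonincreasing, summable sequence. There are a problem (2.1) with $n=m=1$ and $\Omega^*\ne\emptyset$, and a starting point, such that for every $t$, every convex combination $\hat w$ of $w^1,\dots,w^t$ satisfies*
$$\mathcal E(\hat w)\ge\|A\hat x-b\|\ge\varphi_t.$$

**Proof.** Take $\mathcal X=\mathbb R$ and the constraint $x=0$, so that $A=1$, $b=0$ and $H_0=\frac1r+\delta$. For $k\ge0$, define
$$x^k=\sum_{u\ge1}(\varphi_u-\varphi_{u+1})\,2^{1-k/u}.$$
This sequence is positive, strictly decreasing and convex, and $2x^{k+1}\ge x^k$. Keeping only the terms with $u\ge k$ shows that $x^k\ge\varphi_k$ for $k\ge1$. Since $\sum_{k\ge1}2^{-k/u}\le u/\ln2$, we also have
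$$\sum_{k\ge1}x^k\le3\sum_{t\ge1}\varphi_t.\tag{4.1}$$
Put
$$\lambda^k=H_0^{-1}\sum_{i\ge k}(2x^{i+1}-x^i),\qquad q_{k+1}=\lambda^k+r(x^k-x^{k+1}).$$
Both sequences are nonincreasing and tend to zero. By linear interpolation, there is a continuous nondecreasing function $q$ on $\mathbb R$ with $q(0)=0$ and $q(x^k)=q_k$ for $k\ge1$.

Let $\theta(x)=\int_0^xq(s)\,ds$. Then $\theta$ is convex and $(0,0)\in\Omega^*$. By construction, $(x^k,\lambda^k)$ satisfies the optimality conditions of (2.2), so it is the sequence generated from $(x^0,\lambda^0)$. For any convex combination $\hat w$ of its first $t$ iterates,
$$\mathcal E(\hat w)\ge G\bigl(\hat w,(\hat x,\hat\lambda-1)\bigr)=\hat x\ge x^t\ge\varphi_t.\qquad\square$$

**Remark 4.1.** The uniform weights of [12] have to be changed. In each of these examples, the uniform average of $t$ iterates has constraint violation at least $x^1/t$, which is not summable.

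**Remark 4.2.** The constant $C_d$ must grow with $d$. Let $r=\delta=1$, and take the product of $N$ of the examples above. In the $i$-th factor, $1\le i\le N$, let $\varphi_t=2^{-i}$ for $t\le2^i$ and $\varphi_t=0$ afterwards. Each factor has $0\le x^0\le1$ and, by (4.1), $0\le\lambda^0\le3/2$. Hence $R\le3\sqrt N$. On the other hand, $\|v_t\|\ge2^{-i}$ for $2^{i-1}<t\le2^i$, so $\sum_t\|v_t\|\ge N/2$. Now (3.15) and (3.17) force $C_{2N}\ge\sqrt N/9$. Our proof gives $C_d\le\exp(O(d\ln d))$.

**Remark 4.3.** The length bound in (3.15) fails without averaging, even for $d=2$. Take $\theta=0$, $\mathcal X=\mathbb R$, $r=\delta=1$ and the constraint $\epsilon x=0$ with $\epsilon>0$. Then $H^{-1}F$ is skew-adjoint for $\langle\cdot,\cdot\rangle$, with eigenvalues $\pm i\epsilon$. Hence $|w^k|=(1+\epsilon^2)^{-k/2}R$ and $|w^k-w^{k-1}|=\epsilon|w^k|$. The iterates travel a distance of at least $2R/\epsilon$.

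## 5 Splitting and generalized versions

The proof of Theorem 3.2 uses the algorithm only through (3.4) and the positive definiteness of $H$. The two splitting versions of the balanced ALM satisfy (3.4) with their own positive definite matrices [12, Propositions 4.1 and 5.1, Theorems 4.1 and 5.1]. So does the primal-dual method of Chambolle and Pock [4] with step sizes $1/r$ and $1/s$, provided that $rs>\|A^TA\|$; see [11]. Theorem 3.2 therefore holds for these methods, with $d$ the total number of primal and dual variables.

Next, consider the relaxed scheme of [12, Section 6],
$$w^{k+1}=w^k+\omega(\tilde w^k-w^k),\tag{5.1}$$
where $\tilde w^k$ is the output of (2.2) from $w^k$. We can include the endpoint $\omega=2$, which is excluded in [12].

**Theorem 5.1.** *Let $\omega\in(0,2]$, let $\{w^k\}$ be generated by (5.1), and put $\bar w_t=\sum_{k=1}^t\pi_{t,k}\tilde w^{k-1}$. Then*
$$\omega\,G(\bar w_t,w)\le\xi_t\|w-w^*\|_H+\zeta_t\qquad\forall w\in\Omega,$$
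*where $\xi_t$ and $\zeta_t$ have the properties stated in Theorem 3.2.*

**Proof.** By (3.4) and (5.1),
$$2\omega\,G(\tilde w^k,w)\le|w-w^k|^2-|w-w^{k+1}|^2-\omega(2-\omega)|\tilde w^k-w^k|^2.$$
This replaces (3.2) and gives the first part of (3.3). Let $u=w^k-w^l$ and $v=\tilde w^k-\tilde w^l$. As in Lemma 3.1, $|v|^2\le\langle u,v\rangle$. Hence
$$|w^{k+1}-w^{l+1}|^2=|u-\omega(u-v)|^2\le|u|^2-\omega(2-\omega)|u-v|^2,$$
which gives the second part of (3.3). Thus Lemma 3.6 applies, and (3.16) holds with its left-hand side multiplied by $\omega$. The estimates of its right-hand side are unchanged. $\square$

## 6 Conclusions

With parabolic averaging, the error of the balanced ALM on every problem (2.1) with a saddle point is bounded by a nonincreasing summable sequence. Conversely, every such sequence is a lower bound on some problem. This determines how slowly the ergodic error can decay on a fixed problem, and it improves the $O(1/t)$ rate of [12] without changing the iteration.

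The gain concerns the whole error sequence of a given problem. It does not lower the worst case over all problems at one prescribed $t$. We also make no claim about the exact KKT residual of the average, which can decay more slowly than the ergodic gap for methods of this type [5]. The true growth of $C_d$, between order $\sqrt d$ and $\exp(O(d\ln d))$, remains open.

## References

[1] J.-B. Baillon, Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert, *C. R. Acad. Sci. Paris* 280 (1975).

[2] S. Banert, M. Upadhyaya and P. Giselsson, The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$, arXiv:2309.03998.

[3] R. I. Boţ and D.-K. Nguyen, Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$, *SIAM J. Numer. Anal.* 61 (2023).

[4] A. Chambolle and T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, *J. Math. Imaging Vision* 40 (2011).

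[5] K. Chen, D. Sun, Y. Yuan, G. Zhang and X. Zhao, ADMM fails to achieve an $O(K^{-1})$ ergodic KKT residual bound, arXiv:2608.16610.

[6] A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.* 25 (2015).

[7] A. Daniilidis, R. Deville and E. Durand-Cartagena, Metric and geometric relaxations of self-contracted curves, *J. Optim. Theory Appl.* 182 (2019).

[8] S. Das and J. A. Yorke, Super convergence of ergodic averages for quasiperiodic orbits, *Nonlinearity* 31 (2018).

[9] D. Davis and W. Yin, Convergence rate analysis of several splitting schemes, arXiv:1406.4834.

[10] M. Gromov, Almost flat manifolds, *J. Differential Geom.* 13 (1978).

[11] B. He and X. Yuan, Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective, *SIAM J. Imaging Sci.* 5 (2012).

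[12] B. He and X. Yuan, Balanced augmented Lagrangian method for convex programming, arXiv:2108.08554.

[13] M. R. Hestenes, Multiplier and gradient methods, *J. Optim. Theory Appl.* 4 (1969).

[14] Z. Li and C. Zhang, Fast balanced augmented Lagrangian method for a linearly constrained convex optimization problem, arXiv:2612.14955.

[15] Y. Ma, X. Cai, B. Jiang and D. Han, Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM, arXiv:2301.02984.

[16] P. Manselli and C. Pucci, Maximum length of steepest descent curves for quasi-convex functions, *Geom. Dedicata* 38 (1991).

[17] Y. Ouyang and Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, *Math. Program.* 185 (2021).

[18] M. J. D. Powell, A method for nonlinear constraints in minimization problems, in *Optimization* (R. Fletcher, ed.), Academic Press, 1969.

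[19] S. Xu, A dual-primal balanced augmented Lagrangian method for linearly constrained convex programming, arXiv:2109.02106.
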